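\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\reg}{\Xi_{\mathrm{reg}}}
\newcommand{\npg}[1]{\widetilde\nabla_{#1}\cL}
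\newcommand{\II}{\mathrm{II}}

\title{The Natural Gradient in Overparametrised Systems along Almost Every Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural parameter gradient is the ordinary gradient multiplied by the Moore-Penrose inverse of a Gram matrix. Van Oostrum, M\"uller and Ay showed that its pushforward is the natural gradient if the model is non-singular and the parametrisation is proper at the current point. We study whether these two conditions persist during training. For complex parametrisations of algebraic type, which include all tensor networks and the complex restricted Boltzmann machine, we remove both conditions: from almost every initial parameter the flow exists for all time and its pushforward is exactly the natural gradient flow. This holds for every complete Hermitian metric and every smooth objective that is bounded below, whatever the singularities of the model. For real analytic data and a tame model, almost every trajectory follows the natural gradient as long as it exists, and it can end in only three ways, each of which occurs. As a consequence, trajectories on the model are parametrisation independent almost everywhere.
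\end{abstract}

\section{Introduction}

The natural gradient method of Amari \cite{amari} aims to descend an objective function in the geometry of a model rather than that of its parameters. In an overparametrised system the Gram matrix of this geometry is degenerate, and the update direction, called the \emph{natural parameter gradient}, is computed with a generalised inverse. The main theorem of van Oostrum, M\"uller and Ay \cite{oma} identifies the pushforward of this direction as an orthogonal projection of the ambient gradient. It is therefore the natural gradient under two conditions: the current point of the model is non-singular, and the parametrisation is proper, meaning that its partial derivatives span the tangent space. These authors also use Sard's theorem to show that the non-proper parameters have a null image in the smooth part of the model. This does not settle what happens during training, because every trajectory may run into the same null set.

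The projection formula continues to be used in its pointwise form, see for instance \cite{gess}. Statements about trajectories usually assume full rank along the trajectory \cite{martens,kerekes,chen}, or secure it by keeping the parameters near their initial values \cite{zhang,cayci}. Two works are closer to our question. Chitour, Ji and Tr\'elat \cite{cjt} give second-order sufficient conditions for lifting paths in a Euclidean space through a map with critical points. Levin, Kileel and Boumal \cite{lkb} allow singular models and characterise the parametrisations that preserve local minima and stationary points. Our question concerns trajectories and singular models together. The path to be lifted is then produced by a vector field that need not extend continuously to the singular set.

In this paper we derive the two conditions of \cite{oma} instead of assuming them. In exchange we require an analytic parametrisation with a tame image, use the Moore-Penrose (MP) inverse, and discard a null set of initial parameters. For real parametrisations we determine how a typical trajectory can fail to exist for all time. For complex parametrisations of algebraic type we show that it does not fail at all. The latter class contains standard models of variational quantum physics, where the method is known as stochastic reconfiguration \cite{sorella,carleo}.

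Several ideas in the proofs come from elsewhere. Our avoidance lemma adapts an argument of Aizenman \cite{aizenman} for measure preserving flows. Applying Sard's theorem to the space of orbits goes back to Smale's global Newton method \cite{smale}, and we use centre-stable manifolds as in the theory of saddle avoidance \cite{lee}. That generic paths miss complex discriminants is the basis of homotopy continuation \cite{sw}, where, unlike here, the path may be chosen freely. Our estimate at infinity is a variant of the theorem of Kurdyka, Orro and Simon \cite{kos} on asymptotic critical values.

\section{The natural gradient along trajectories}\label{main}

Let $\cZ\subset\bR^N$ be an embedded real analytic submanifold with a smooth Riemannian metric $g$, not necessarily the induced one, and let $\cL\colon\cZ\to\bR$ be smooth. Let $\Xi\subset\bR^d$ be open and connected, and let $\phi\colon\Xi\to\cZ$ be a non-constant real analytic map. We assume throughout that the model $\cM=\phi(\Xi)$ is \emph{tame}, that is, definable in an o-minimal structure on the real field \cite{vdm}. Semialgebraic sets are tame. So are Boltzmann machines, and the sets of outputs on finitely many inputs of networks built from polynomials, $\tanh$, softplus and softmax.

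As in \cite{oma}, a point $p\in\cM$ is \emph{non-singular} if $\cM$ is an embedded submanifold near $p$. The gradient $\grad^\cM_p\cL$ of $\cL|_\cM$ is then the \emph{natural gradient}, and $\phi$ is \emph{proper} in $\xi\in\phi^{-1}(p)$ if $\im d\phi_\xi=T_p\cM$. With $G_{ij}=g(\partial_i\phi,\partial_j\phi)$ and $\nabla_\xi\cL=\nabla(\cL\circ\phi)(\xi)$, the natural parameter gradient is $\npg{\xi}=G^+(\xi)\nabla_\xi\cL$, where $G^+$ is the MP inverse. Theorem 1 of \cite{oma} states that
\begin{equation}\label{proj}
d\phi_\xi\npg{\xi}=\Pi_\xi\big(\grad^\cZ_{\phi(\xi)}\cL\big),
\end{equation}
where $\Pi_\xi$ is the orthogonal projection onto $\im d\phi_\xi$. For the MP inverse, $\npg{\xi}$ is the shortest vector of $\bR^d$ with this pushforward.

Let $m$ be the maximal rank of $d\phi$. We call $m-\rank d\phi_\xi$ the \emph{corank} of $\xi$, and we call $\xi$ \emph{regular} if its corank is zero. By analyticity, the regular parameters form an open set $\reg$ of full measure. By the constant rank theorem, $\phi$ maps a small neighbourhood of $\xi\in\reg$ onto an analytic $m$-dimensional submanifold $S_\xi\subset\cZ$. We write $H(\xi)$ for its mean curvature vector at $\phi(\xi)$, the trace of its second fundamental form $\II$ in $(\cZ,g)$.

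\begin{definition}[Trajectory]
The \emph{trajectory} of $\xi_0\in\reg$ is the maximal solution $\xi\colon[0,T)\to\reg$ of
\begin{equation}\label{flow}
\dot\xi=-\npg{\xi},\qquad \xi(0)=\xi_0 .
\end{equation}
We put $p(t)=\phi(\xi(t))$. If $T<\infty$, an \emph{end point} is a cluster point of $\xi(t)$ in $\Xi$ as $t\uparrow T$. A trajectory with $T<\infty$ \emph{escapes} if it has no end point, and it \emph{focuses} if
\[
\sup_{t<T}\int_0^t g\big(H(\xi(s)),\grad^\cZ_{p(s)}\cL\big)\,ds=\infty .
\]
\end{definition}

\noindent Since $G$ has constant rank on $\reg$, the vector field in \eqref{flow} is smooth there, and it is analytic if $g$ and $\cL$ are. By maximality, an end point is never regular.

\begin{definition}[Two-sided parameter]
A parameter $\xi$ of corank one is \emph{two-sided} if there is a linear form $\ell$ on $\bR^N$, vanishing on $\im d\phi_\xi$, such that $u\mapsto\ell(D^2\phi_\xi(u,u))$ takes both signs on $\ker d\phi_\xi$. The other parameters of corank one are \emph{one-sided}.
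\end{definition}

\begin{definition}[Algebraic type]
Let $\cZ$ be $\bC^n$ or $\CP^n$, the latter embedded as the Hermitian projections of rank one. Identify $\bR^d$ with $\bC^a\times\bC^b$ and put $e(x,y)=(x,\exp y_1,\dots,\exp y_b)$. We say that $\phi$ is of \emph{algebraic type} if $\Xi=e^{-1}(A)$ and $\phi=R\circ e$, where $A\subset\bC^a\times(\bC^*)^b$ is a non-empty Zariski open set and $R\colon A\to\cZ$ is a morphism of varieties.
\end{definition}

\noindent In this case $\Xi$ is connected and $\cM=R(A)$ is semialgebraic, so the standing assumptions hold. Every tensor network with complex entries and every complex network with polynomial or rational activations is of algebraic type. So is the complex restricted Boltzmann machine \cite{carleo}, whose amplitudes are Laurent polynomials in the exponentials of its parameters.

Our main results are the following two theorems.

\begin{theorem}\label{real}
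For almost every $\xi_0\in\Xi$ the following hold.
\begin{enumerate}
\item[(a)] For each $\tau<T$ and all but finitely many $t\in[0,\tau]$, the point $p(t)$ is non-singular, $\phi$ is proper in $\xi(t)$, and
\begin{equation}\label{exact}
d\phi_{\xi(t)}\npg{\xi(t)}=\grad^\cM_{p(t)}\cL .
\end{equation}
\item[(b)] If $T<\infty$ and the trajectory does not focus, every end point has corank one.
\item[(c)] If $T<\infty$ and $g$ and $\cL$ are analytic, no end point is two-sided.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{complex}
Let $\phi$ be of algebraic type, let $g$ be a complete Hermitian metric, and let $\cL$ be bounded below. Then for almost every $\xi_0\in\Xi$ we have $T=\infty$, and for every $t\ge0$ the point $p(t)$ is non-singular, $\phi$ is proper in $\xi(t)$, and \eqref{exact} holds.
\end{theorem}

\noindent For analytic data, Theorem \ref{real} says that a typical trajectory follows the natural gradient forever unless it escapes, focuses, or ends at one-sided parameters. Section \ref{inv} shows that none of these three alternatives can be omitted. Focusing is impossible when $m=\dim\cZ$, since then $H=0$. Theorem \ref{complex} places no condition on the singularities of $\cM$ or on the number of parameters, and $\cM$ need not be closed. On $\CP^n$, completeness and the lower bound are automatic.

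\subsection{Real parametrisations}

We write $\cH^k$ for Euclidean Hausdorff measure and $B_r$ for a Euclidean ball of radius $r$. We use four standard facts.
\begin{enumerate}
\item[(F1)] A smooth map sends the points where its rank is at most $k$ to a set of Hausdorff dimension at most $k$ \cite[3.4.3]{federer}.
\item[(F2)] The dimension of a tame set $Q$ is its Hausdorff dimension. If it is at most $k$, then $\cH^k(Q\cap B_r)\le c_Qr^k$ for all balls \cite[Chapter 5]{yc}.
\item[(F3)] The points near which a $k$-dimensional tame set is not a $k$-dimensional $C^1$ submanifold form a tame set of dimension less than $k$ \cite{vdm}.
\item[(F4)] Preimages of null sets under submersions are null. In particular, given a null set, almost every integral curve of a smooth vector field is outside it at all rational times.
\end{enumerate}
By (F1) and (F2), $\dim\cM=m$. We denote by $\Sigma\subset\cM$ the exceptional set in (F3).

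The proof of Theorem \ref{real} rests on three lemmas. The first separates the branches of the model. Let $\cG$ be the set of all germs of $m$-dimensional analytic submanifolds of $\cZ$, and let $\iota\colon\cG\to\cZ$ send a germ to its base point. We identify each such submanifold with the set of its germs, and use these sets as charts of $\cG$. Then $\iota$ is an immersion. We give $\cG$ the metric $\iota^*g$, with volume $\vol$, and put
\[
w=-\grad(\cL\circ\iota),\qquad \tilde\phi(\xi)=\text{germ of }S_\xi\text{ at }\phi(\xi),\qquad \widetilde\cM=\tilde\phi(\reg).
\]

\begin{lemma}\label{unfold}
The space $\cG$ is Hausdorff, and $\widetilde\cM$ is open and second countable. The map $\tilde\phi$ is a submersion taking trajectories to integral curves of $w$. For each compact $C\subset\cZ$ there is a constant $c_C$ with $\vol(\widetilde\cM\cap\iota^{-1}(C\cap B_r))\le c_Cr^m$ for all balls. Finally,
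\begin{equation}\label{div}
(\dive w)(\tilde\phi(\xi))=-\tr\big(\Hess^\cZ\cL|_{\im d\phi_\xi}\big)-g\big(H(\xi),\grad^\cZ\cL\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $S$ and $S'$ have different germs at $p\in S\cap S'$. In a small connected neighbourhood $O$ of $p$ in $S$, the set $O\cap S'$ is the zero set of an analytic map that does not vanish identically. It is therefore null in $O$. In particular $O$ and $S'$ have no germ in common, so $\cG$ is Hausdorff.

In the chart $S_\xi$ the map $\tilde\phi$ equals $\phi$. Hence it is a submersion, its image is open and second countable, and \eqref{proj} gives the claim about trajectories.

Cover $\widetilde\cM$ by countably many charts. By the first paragraph, $\iota$ is injective on $\widetilde\cM$ outside a null set. On $C$ the metric $g$ is comparable to the Euclidean one. The volume in question is thus at most a constant times $\cH^m(\cM\cap B_r)$, and (F2) applies. Equation \eqref{div} is the usual formula for the Laplacian of the restriction of a function to a submanifold.
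\end{proof}

The second lemma is a version of the principle in \cite{aizenman} that a flow which does not compress volume misses small sets.

\begin{lemma}\label{avoid}
Let $\cW$ be a second countable manifold with a smooth positive density $\mu$ and a smooth vector field $v$ with local flow $F_t$. Let $f$ be a smooth map from $\cW$ to a submanifold $\cZ'$ of a Euclidean space. Let $k\ge1$, and assume that for each compact $C\subset\cZ'$ we have $\mu(f^{-1}(C\cap B_r))\le c_Cr^k$ for all balls. Let $E\subset\cZ'$ satisfy $\cH^{k-1}(E)=0$. Then for almost every $x\in\cW$ there is no $\tau\in(0,\infty)$ such that $F_tx$ exists on $[0,\tau)$ and
\begin{enumerate}
\item[(i)] $f(F_tx)$ has bounded speed on $[0,\tau)$ and tends to a point of $E$ as $t\uparrow\tau$;
\item[(ii)] $\inf_{t<\tau}\int_0^t(\dive_\mu v)(F_sx)\,ds>-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jacobian of $F_t$ with respect to $\mu$ is $\Lambda_t(x)=\exp\int_0^t(\dive_\mu v)(F_sx)\,ds$. Choose increasing compact sets $C_j$ whose interiors cover $\cZ'$. Let $D_j$ be the Borel set of pairs $(x,t)\in\cW\times[0,j]$ such that $F_tx$ exists, $f(F_tx)\in C_j$ and $\Lambda_t(x)\ge1/j$. Let $A_j$ be the set of $x$ that satisfy (i) for some $\tau\in[1/j,j]$, with speed at most $j$ and with $(x,t)\in D_j$ for all $t<\tau$. Every exceptional $x$ lies in some $A_j$, so it suffices to show that $A_j$ is null.

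Given $\varepsilon>0$, cover $E$ by balls $B(z_i,r_i)$ with $0<r_i\le1$ and $\sum_i r_i^{k-1}<\varepsilon$. Put
\[
\rho=\sum_i\frac{j}{r_i}\mathbf 1_{C_j\cap B(z_i,2r_i)},\qquad I(x)=\int_0^j\mathbf 1_{D_j}(x,t)\,\rho(f(F_tx))\,dt .
\]
If $x\in A_j$ and the limit in (i) lies in $B(z_i,r_i)$, then $f(F_tx)\in B(z_i,2r_i)$ for $\tau-r_i/j<t<\tau$. Hence $I\ge1$ on $A_j$. Since $F_t$ is injective, Fubini's theorem and a change of variables give
\[
\int_\cW I\,d\mu\le j^2\int_\cW\rho\circ f\,d\mu\le 2^kj^3c_{C_j}\sum_ir_i^{k-1}\le 2^kj^3c_{C_j}\varepsilon .
\]
As $\varepsilon$ is arbitrary, $A_j$ is null.
\end{proof}

The third lemma shows that a two-sided parameter sits over a smooth branch of the model. It is a factorisation result of the kind proved in \cite{mt}, and we give a direct proof.

\begin{lemma}\label{branch}
Every two-sided parameter $\xi^*$ has an open neighbourhood $U$ such that $\phi(U)$ is an $m$-dimensional analytic submanifold of $\cZ$.
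\end{lemma}

\begin{proof}
Translate so that $\phi(\xi^*)=0$. Choose a linear map $\pi'\colon\bR^N\to\bR^{m-1}$ that is bijective on $\im d\phi_{\xi^*}$, and complete $x=\pi'\circ\phi$ to analytic coordinates centred at $\xi^*$. The remaining coordinate directions span $\ker d\phi_{\xi^*}$. The function $q=\ell\circ\phi$ is critical at $\xi^*$, and its Hessian has signature $(1,1)$ on some plane in this kernel. The analytic Morse lemma with parameters gives coordinates $(x,y_1,y_2,z)$ in which
\[
q=y_1y_2+r(x,z).
\]
Put $\pi=(\pi',\ell)$ and $h=\pi\circ\phi=(x,q)$. Where $y_2\neq0$ the map $h$ has rank $m$, so $\ker dh=\ker d\phi$ there. The vector fields
\[
y_1\partial_{y_1}-y_2\partial_{y_2},\qquad y_2\partial_{z_i}-(\partial_{z_i}r)\,\partial_{y_1}
\]
annihilate $h$. They therefore annihilate $\phi$ where $y_2\ne0$, and by continuity everywhere near $\xi^*$.

The first field shows that $y_1$ and $y_2$ have equal exponents in each monomial of the Taylor series of $\phi$. Substituting $y_1y_2=q-r(x,z)$, we obtain $\phi=f(x,q,z)$ with $f$ analytic near $0$. The other fields give $y_2\,(\partial_{z_i}f)(x,q,z)=0$. The map $(x,q,z)$ is open, so $f$ does not depend on $z$. Thus $\phi=f\circ h$ on a neighbourhood $U$, and $\pi\circ f$ is the identity on the open set $h(U)\subset\bR^m$. Hence $f$ is an analytic embedding of $h(U)$ with image $\phi(U)$.
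\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
(a) If $\xi$ is regular and $\phi(\xi)\notin\Sigma$, then $\cM$ coincides with $S_\xi$ near $\phi(\xi)$, by invariance of domain. So $\phi(\xi)$ is non-singular, $\phi$ is proper in $\xi$, and \eqref{proj} gives \eqref{exact}. It remains to count the times at which $p(t)\in\Sigma$.

Cover $\{w\ne0\}\subset\widetilde\cM$ by countably many bounded flow boxes, in whose coordinates $\iota$ is bi-Lipschitz. By (F2), the set $\iota^{-1}(\Sigma)$ has finite $\cH^{m-1}$ measure in each box. This measure bounds the integral, over the transversal $\bR^{m-1}$, of the number of its points on an orbit segment \cite[2.10.11]{federer}. The segments that meet $\iota^{-1}(\Sigma)$ infinitely often therefore fill a null set. By (F4), for almost every $\xi_0$ we have $p(0)\notin\Sigma$, and $\tilde\phi(\xi(t))$ is outside this null set at rational times. If this curve is stationary, we are done. Otherwise every $t\in[0,\tau]$ has a neighbourhood on which the curve runs injectively through a segment that meets $\iota^{-1}(\Sigma)$ finitely often. Compactness of $[0,\tau]$ gives (a).

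\medskip
(b) Let $T<\infty$ and let $\xi^*$ be an end point. By \eqref{proj}, $|\dot p|_g\le|\grad^\cZ\cL|_g$, which is bounded near $p^*=\phi(\xi^*)$. Since $T$ is finite, it follows that
\begin{equation}\label{pconv}
p(t)\to p^*\quad\text{as }t\uparrow T .
\end{equation}
In particular $p$ stays in a compact set and has bounded speed. If the trajectory does not focus, \eqref{div} gives condition (ii) of Lemma \ref{avoid} for $w$. Let $E$ be the image of the parameters of corank at least two. Then $\cH^{m-1}(E)=0$ by (F1). Lemma \ref{avoid}, applied to $(\widetilde\cM,\vol,w,\iota)$ with $k=m$, and (F4) show that $p^*\notin E$ for almost every such $\xi_0$.

\medskip
(c) We first define the null set to be discarded. Cover the two-sided parameters by countably many sets $U$ from Lemma \ref{branch}. For each of them, let $S=\phi(U)$ and $w_S=-\grad^S\cL$. Cover $\{w_S\neq0\}$ by countably many analytic flow boxes $(\kappa,\sigma)\colon O\to\bR^{m-1}\times\bR$ with $w_S=\partial/\partial\sigma$. On $U'=U\cap\phi^{-1}(O)$ put $\alpha=\kappa\circ\phi$ and $\beta=\sigma\circ\phi$.

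On the open set where $\alpha$ is a submersion, let $Y$ be the Euclidean orthogonal projection of $\nabla\beta$ onto $\ker d\alpha$. This is an analytic vector field. At a regular parameter in $U'$, the vector $-\npg{\xi}$ is the shortest $u$ with $d\alpha(u)=0$ and $d\beta(u)=1$. Therefore
\begin{equation}\label{rescale}
-\npg{\xi}=Y(\xi)/|Y(\xi)|^2 .
\end{equation}

Let $N_1$ be the set of regular $\xi\in U'$ for which $\alpha(\xi)$ is a critical value of $\alpha$. It is null by Sard's theorem and (F4). Let $N_2$ be the set of points whose forward $Y$-orbit converges to a zero at which $DY$ has a positive eigenvalue. By the centre-stable manifold theorem \cite[Theorem III.7]{shub}, each such zero has a neighbourhood such that all forward orbits staying in it lie in one $C^1$ submanifold of positive codimension. Countably many of these neighbourhoods cover all such zeros, so $N_2$ is null by (F4). We discard the $\xi_0$ whose trajectory lies, at some rational time, in one of the countably many sets $N_1,N_2$.

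Suppose that a remaining trajectory has $T<\infty$ and a two-sided end point $\xi^*\in U$. We derive a contradiction in three steps.

\emph{Step 1: reduction to a level set.} In a small ball around $p^*$, the manifold $S$ is the zero set of an analytic map. By \eqref{pconv}, the analytic curve $p$ lies in this ball on some interval $(t_0,T)$. On a subinterval we have $\xi(t)\in U$, hence $p(t)\in S$ and $\dot p=w_S(p)$. By analyticity both statements hold on all of $(t_0,T)$. If $w_S(p^*)=0$, uniqueness of integral curves makes $p$ constant there. Then $\xi$ is constant too, contrary to $T<\infty$.

So $p^*$ lies in one of the boxes $O$. After increasing $t_0$ we have
\begin{equation}\label{box}
\kappa(p(t))=\kappa(p^*),\qquad \sigma(p^*)-\sigma(p(t))=T-t\qquad(t_0<t<T).
\end{equation}
At some rational time in $(t_0,T)$ the trajectory is in $U'$, and it is not in $N_1$. Hence $\kappa(p^*)$ is a regular value of $\alpha$. The set $\cN=\alpha^{-1}(\kappa(p^*))$ is thus an analytic submanifold containing $\xi^*$, and $Y|_\cN$ is the gradient of $\beta|_\cN$. As $\xi^*$ has corank one, $Y(\xi^*)=0$ and $T_{\xi^*}\cN=\ker d\phi_{\xi^*}$.

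\emph{Step 2: convergence.} The \L ojasiewicz inequality \cite{loj} gives $c,\delta>0$ and $\nu\in(0,1)$ such that $B(\xi^*,2\delta)\subset U'$ and $|Y|\ge c|\beta-\beta(\xi^*)|^\nu$ on $\cN\cap B(\xi^*,2\delta)$. By \eqref{rescale} and \eqref{box},
\[
|\dot\xi(t)|\le c^{-1}(T-t)^{-\nu}\qquad\text{whenever }t>t_0\text{ and }\xi(t)\in B(\xi^*,2\delta).
\]
This bound is integrable. So once the trajectory is in $B(\xi^*,\delta)$ at a time close enough to $T$, it stays in $B(\xi^*,2\delta)$ and has finite length. Hence $\xi(t)\to\xi^*$. By \eqref{rescale}, the final part of the trajectory is a reparametrised $Y$-orbit. It is a whole forward orbit, because $Y$-orbits do not reach zeros in finite time.

\emph{Step 3: instability.} On $\cN$ we have $\phi=\gamma\circ\beta$, where $\gamma$ is the orbit segment through $p^*$ parametrised by $\sigma$. Differentiate this identity twice along a curve in $\cN$ with velocity $u$ at $\xi^*$, and apply $\ell$. Since $\ell\circ d\phi_{\xi^*}=0$ and $d\beta(u)=0$, we get
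\[
\ell\big(D^2\phi_{\xi^*}(u,u)\big)=\ell\big(w_S(p^*)\big)\,\Hess_{\xi^*}(\beta|_\cN)(u,u).
\]
The left side takes both signs, so the Hessian of $\beta|_\cN$ has a positive eigenvalue. This Hessian is the restriction of $DY(\xi^*)$ to the invariant subspace $T_{\xi^*}\cN$. The final part of the trajectory therefore lies in $N_2$, which is a contradiction.
\end{proof}

\subsection{Complex parametrisations}

For Theorem \ref{complex} we must also prevent the parameters from running to infinity or into a pole. The next lemma deals with infinity. For dominant polynomial maps to $\bC^n$ it is essentially contained in \cite{kos}.

\begin{lemma}\label{lift}
Let $\phi$ be of algebraic type and let $\cV$ be the closure of $\cM$ in $\cZ$. There is a smooth, dense, Zariski open subset $\cV_0$ of $\cV$, contained in $\cM$, with the following property. For each compact $C\subset\cV_0$ there is $c>0$ such that, whenever $\phi(\xi)\in C$ and $v\in T_{\phi(\xi)}\cV_0$, some $u$ satisfies
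\[
d\phi_\xi u=v,\qquad |u|\le c\,(1+|\xi|)\,|v|_g .
\]
\end{lemma}

\begin{proof}
Write $x_i,z_j$ for the coordinates on $A$, and regard $\cZ$ as a subset of $\CP^n$. Apply Hironaka's resolution theorem \cite{hironaka} to the closure of the graph of $R$ in $(\CP^1)^{a+b}\times\CP^n$. It gives a smooth projective variety $X$ containing $A$ as a dense open set, such that $D=X\setminus A$ is a divisor with simple normal crossings. The map $R$ extends to a morphism $\bar R\colon X\to\CP^n$, and each $x_i$ and $z_j$ extends to a morphism $X\to\CP^1$.

By Chevalley's theorem, $\cM$ contains a dense Zariski open subset of $\bar R(X)$. By generic smoothness \cite[III.10.7]{hartshorne}, we can shrink it to a smooth set $\cV_0$ over which $\bar R$ is a submersion, and over which the same is true of its restriction to every intersection of components of $D$.

Fix $q\in\bar R^{-1}(C)$. Take holomorphic coordinates $t_1,\dots,t_{a+b}$ centred at $q$ with $D=\{t_1\cdots t_s=0\}$, where $s=0$ is allowed. The differential of $\bar R$ maps the span of the $\partial/\partial t_k$ with $k>s$ onto $T\cV_0$ at $q$, and hence near $q$. So at points near $q$ every $v$ has a lift $u'$ in this span with coefficients $O(|v|_g)$.

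A meromorphic function with no zeros or poles outside $D$ is locally a monomial in $t_1^{\pm1},\dots,t_s^{\pm1}$ times a unit. Its logarithmic derivative along $u'$ is therefore $O(|v|_g)$. This applies to each $z_j$, and to $x_i$ if $x_i(q)=\infty$. If $x_i(q)$ is finite, then $x_i$ is holomorphic near $q$. In all cases, at the points of $A$ near $q$,
\[
|dz_j(u')/z_j|\le c|v|_g,\qquad |dx_i(u')|\le c(1+|x_i|)|v|_g .
\]
These are the components of $u=(de)^{-1}u'$. Since $\bar R^{-1}(C)$ is compact, finitely many such neighbourhoods cover it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complex}]
The points of $\cV_0$ are non-singular, because $\cV_0\subset\cM\subset\cV$ and $\cV_0$ is open in $\cV$. By Lemma \ref{lift}, $\cV$ has real dimension $m$, every parameter over $\cV_0$ is regular, and $\phi$ is proper in it. We show that for almost every $\xi_0$ the curve $p$ stays in $\cV_0$ and $T=\infty$.

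\emph{Step 1: bounded divergence.} Let $J$ be the complex structure of $\cZ$ and $\bar\nabla$ the Levi-Civita connection of $g$. Each $S_\xi$ is a complex submanifold. As $g$ is Hermitian, $J$ preserves both its tangent and its normal spaces. Hence $\II(v,Ju)=J\,\II(v,u)+((\bar\nabla_vJ)u)^\perp$. Using this twice, together with the symmetry of $\II$, gives
\[
\II(u,u)+\II(Ju,Ju)=\big((\bar\nabla_{Ju}J)u\big)^\perp+J\big((\bar\nabla_uJ)u\big)^\perp .
\]
Summing over a unitary basis yields $|H|\le m|\bar\nabla J|$. By \eqref{div}, $\dive w$ is bounded on $\widetilde\cM\cap\iota^{-1}(C)$ for every compact $C\subset\cZ$.

\emph{Step 2: the curve on the model.} Let $\tau\in(0,T]$ be finite. By \eqref{proj},
\[
\int_0^\tau|\dot p|_g^2\,dt\le\cL(p(0))-\inf\cL .
\]
So $p$ has finite length on $[0,\tau)$, and by completeness it has a limit $p(\tau)\in\cV$. The set $p([0,\tau])$ is compact, so the speed and $\dive w$ are bounded along the curve. The subvariety $E=\cV\setminus\cV_0$ has real dimension at most $m-2$. By Lemmas \ref{unfold} and \ref{avoid} and (F4), almost every $\xi_0$ satisfies $p(0)\in\cV_0$ and $p(\tau)\in\cV_0$ for all finite $\tau\in(0,T]$.

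\emph{Step 3: the parameters stay bounded.} Suppose that such a $\xi_0$ has $T<\infty$. Apply Lemma \ref{lift} with $C=p([0,T])$. Since $\dot\xi$ is the shortest lift of $\dot p$, we get $|\dot\xi|\le c'(1+|\xi|)$. By Gr\"onwall's inequality, $\xi(t)$ is bounded, has bounded speed, and converges to some $\xi^*\in\bR^d$. If $\xi^*\in\Xi$, then $\phi(\xi^*)\in\cV_0$, so $\xi^*$ would be a regular end point. This is impossible. Writing $\Gamma\subset\bR^d\times\cZ$ for the graph of $\phi$, we conclude that
\begin{equation}\label{pole}
(\xi(t),p(t))\text{ tends, with bounded speed, to a point of }\bar\Gamma\setminus\Gamma .
\end{equation}

\emph{Step 4: poles are avoided.} We apply Lemma \ref{avoid} again, now with $\cW=\reg$, $v=-\npg{\xi}$, $f=(\mathrm{id},\phi)$, $\cZ'=\bR^d\times\cZ$ and $k=d$. Let $\mu$ be the product of the volume of $\widetilde\cM$ and the Euclidean volume along the fibres of $\tilde\phi$. Its Lebesgue density is the square root of the product of the non-zero eigenvalues of $G$.

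The flow of $v$ maps fibres locally to fibres, and $v$ is orthogonal to them. The fibres are complex submanifolds of $\bC^{a+b}$, so their mean curvature vanishes by the computation of Step 1. By the first variation formula the flow preserves the fibre volume. Thus
\[
\dive_\mu v=(\dive w)\circ\tilde\phi ,
\]
which is bounded along every trajectory satisfying \eqref{pole}.

The set $\bar\Gamma$ is the preimage of the closure of the graph of $R$ under the local biholomorphism $e\times\mathrm{id}$. Hence it is a complex analytic set of real dimension $d$, and $\bar\Gamma\setminus\Gamma$ has real dimension at most $d-2$. The intersection of $\bar\Gamma$ with a closed ball is compact and semianalytic, hence tame. The density of $\mu$ is at most $\sqrt{\det(I+G)}$, which over compact subsets of $\cZ$ is comparable to the area element of $\Gamma$. So (F2) gives the volume bound required in Lemma \ref{avoid}. That lemma shows that \eqref{pole} occurs only for a null set of $\xi_0$.

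Thus $T=\infty$ and $p([0,\infty))\subset\cV_0$ for almost every $\xi_0$, and \eqref{exact} follows from \eqref{proj}.
\end{proof}

\begin{remark}
On $\CP^n$, the proof applies with any smooth vector field $V$ in place of $-\grad^\cZ\cL$. The right side of \eqref{div} becomes $\tr_{\im d\phi}\bar\nabla V+g(H,V)$, and compactness of $\CP^n$ replaces the energy estimate in Step 2. Take the Fubini-Study metric and the Schr\"odinger field of a Hamiltonian. Then the equations of the time-dependent variational principle, solved with the MP inverse, have a global smooth solution for every ansatz of algebraic type and almost every initial parameter.
\end{remark}

\section{Invariance properties of the trajectories}\label{inv}

Theorem 2 of \cite{oma} compares two parametrisations related by a diffeomorphism. The same paper shows that no non-trivial rule can give equal pushforwards for all parametrisations of a model at all parameters. The next result shows that, in our setting, this obstruction disappears once null sets are removed, and that it does so for whole trajectories.

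\begin{theorem}\label{indep}
Let $\phi\colon\Xi\to\cZ$ and $\psi\colon\Theta\to\cZ$ satisfy the standing assumptions and have the same image $\cM$. The dimensions of $\Xi$ and $\Theta$ may differ. There are sets $\Xi'\subset\Xi$ and $\Theta'\subset\Theta$ of full measure such that $\phi(\Xi')\cap\psi(\Theta')$ has full $\cH^m$ measure in $\cM$, and such that for $\xi_0\in\Xi'$ and $\theta_0\in\Theta'$ with $\phi(\xi_0)=\psi(\theta_0)$ we have
\[
\phi(\xi(t))=\psi(\theta(t)),\qquad d\phi_{\xi(t)}\npg{\xi(t)}=d\psi_{\theta(t)}\npg{\theta(t)}
\]
as long as both trajectories exist. If the hypotheses of Theorem \ref{complex} hold for both parametrisations, the sets can be chosen so that this is true for all $t\geq0$.
\end{theorem}

\begin{proof}
Both maps have maximal rank $m=\dim\cM$. Let $\Xi'$ and $\Theta'$ consist of the regular parameters with image outside $\Sigma$. In the complex case, also remove the null sets of Theorem \ref{complex}. These sets have full measure by (F4). The non-regular parameters have an $\cH^m$-null image by (F1). Fubini's theorem in constant rank charts then shows that $\phi(\Xi')$ and $\psi(\Theta')$ have full measure in $\cM$.

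If $\phi(\xi_0)=\psi(\theta_0)$, then $\tilde\phi(\xi_0)$ and $\tilde\psi(\theta_0)$ both equal the germ of $\cM$ at this point. By Lemma \ref{unfold}, $\tilde\phi(\xi(t))$ and $\tilde\psi(\theta(t))$ are integral curves of $w$ with the same initial value in the Hausdorff space $\cG$. They therefore coincide. Applying $\iota$ and differentiating gives the two identities.
\end{proof}

The following examples show that the alternatives in Theorem \ref{real}, and the restrictions on $\phi$ and $\xi_0$ in Theorem \ref{complex}, are needed. All metrics are Euclidean.

\subsubsection*{Example 1}
Let $\cZ=\bR$ and $\cL(p)=\frac12(p+1)^2$. Here $H=0$, and a natural gradient curve starting at $p>0$ reaches $0$ in finite time.

For $\phi(\xi)=\xi_1^2-\xi_2^2$ the origin is two-sided. The flow is parallel to $(\xi_1,-\xi_2)$ and conserves $\xi_1\xi_2$. When this product is non-zero, the trajectory passes over the critical value $0$ and exists for all time.

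For $\phi(\xi)=\xi_1^2+\xi_2^2$ the origin is one-sided, and every trajectory ends there. The same happens for $\phi(\xi)=\xi^3$ and $\xi_0>0$, although the model is all of $\bR$. For $\phi(\xi)=\exp\xi$ every trajectory escapes.

\subsubsection*{Example 2}
Let $\cZ$ be the symmetric $2\times2$ matrices with the Frobenius metric, let $\phi(\xi)=\xi\xi^T$ on $\bR^2$, and let $\cL=\tr$. Then $\dot\xi=-\xi/(2|\xi|^2)$, so $|\xi(t)|^2=|\xi_0|^2-t$. Every trajectory ends at the origin, which has corank two. On the two-dimensional cone $\cM$, the objective is the distance to the apex. Equation \eqref{div} therefore gives $g(H,\grad^\cZ\cL)=1/(T-t)$, and the trajectories focus. Thus a singular set of codimension two can attract every trajectory in finite time, and a dimension count alone cannot prove Theorem \ref{complex}.

\subsubsection*{Example 3}
For $\phi(\xi)=\xi^2$ on $\bC$ and $\cL(p)=\frac12|p+1|^2$, all real $\xi_0\ne0$ have $T<\infty$. So Theorem \ref{complex} does not hold for every regular initial parameter. Nor does it hold for all entire maps. There are injective holomorphic maps $\phi\colon\bC^2\to\bC^2$ whose image omits a ball \cite{rr}. If $p^*$ is the centre of this ball and $\cL(p)=\frac12|p-p^*|^2$, every trajectory has $T<\infty$.

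\section{Practical considerations}

\subsubsection*{Finite steps and damping}
Implementations use the iteration $\xi_{j+1}=\xi_j-h\,(G(\xi_j)+\lambda I)^{-1}\nabla_{\xi_j}\cL$, with a step size $h>0$ and a damping constant $\lambda>0$.

\begin{proposition}
Under the hypotheses of Theorem \ref{complex}, for almost every $\xi_0$ and every $\tau<\infty$ there is $c>0$ such that $|\phi(\xi_j)-p(jh)|\le c\,(h+\lambda)$ whenever $jh\le\tau$ and $h,\lambda$ are sufficiently small. Here $p$ is the natural gradient curve on $\cM$ starting at $\phi(\xi_0)$.
\end{proposition}

\begin{proof}
By Theorem \ref{complex}, $\xi([0,\tau])$ has a compact neighbourhood in $\reg$. There $\npg{\xi}$ is Lipschitz and the non-zero eigenvalues of $G$ are bounded below. Since $\nabla_\xi\cL\in\im G(\xi)$, the damped direction differs from $\npg{\xi}$ by $O(\lambda)$. While the iterates stay in this neighbourhood, the errors $\varepsilon_j=|\xi_j-\xi(jh)|$ satisfy $\varepsilon_{j+1}\le(1+c'h)\varepsilon_j+c'h(h+\lambda)$. Hence $\varepsilon_j\le \exp(c'\tau)(h+\lambda)$, which by induction keeps the iterates in the neighbourhood when $h+\lambda$ is small. Applying $\phi$ gives the claim.
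\end{proof}

\noindent The constant depends on $\xi_0$ and $\tau$, and we make no claim about its size.

\subsubsection*{Real networks without a rank assumption}
Theorem \ref{real} reduces global statements about real models to a bound on the parameters and a second-order calculation. As an illustration, consider a network with $k$ quadratic units and inputs $x_1,\dots,x_n\in\bR^q$:
\[
\phi(W)=\big(|W^Tx_i|^2\big)_{i=1}^n,\qquad W\in\bR^{q\times k}.
\]
Let $K=\{(x_i^TPx_i)_i: P\succeq0\}$ be the cone of labels that such a network can fit at some width. We give $\cZ=\bR^n$ the Euclidean metric.

\begin{proposition}\label{quad}
Let $k\le q$ and $n\le k(k+1)/2$. For almost all inputs, every $y\in K$ and $\cL(p)=\frac12|p-y|^2$, almost every trajectory has $T=\infty$ and satisfies $\cL(p(t))=\exp(-2t)\cL(p(0))$.
\end{proposition}

\noindent For these networks, the rank condition assumed along the trajectory in \cite{chen} thus holds almost surely at width about $\sqrt{2n}$. The proof is in Appendix \ref{app}.

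\section{Conclusion}
We have extended the identity of \cite{oma} between the pushforward of the natural parameter gradient and the natural gradient from single points to almost every trajectory. For complex parametrisations of algebraic type it holds at all times, with no assumption of non-singularity or properness, and the curve on the model does not depend on the parametrisation. For real analytic data this can fail, but outside a null set only through escape, focusing or one-sided parameters. Our arguments do not cover non-analytic parametrisations such as ReLU networks, and they do not exclude that a trajectory approaches a singular point as $t\to\infty$.

\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{quad}}\label{app}

The dimension count and the test directions below are those used in the study of Burer-Monteiro factorisations and of quadratic networks \cite{bvb,dulee}. For $\ell\in\bR^n$ put $A_\ell=\sum_i\ell_ix_ix_i^T$, so that $\ell\cdot\phi(W)=\tr(W^TA_\ell W)$. Then $\ell$ vanishes on $\im d\phi_W$ exactly when $A_\ell W=0$.

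\emph{Generic inputs.} We restrict to the open set of full measure on which every subfamily of at most $q$ inputs is linearly independent. Fix an index set $I$ with $|I|>q$, and let $\ell$ range over the unit vectors with support $I$. The map $(x,\ell)\mapsto A_\ell$ is a submersion to the symmetric matrices. Indeed, a symmetric $B$ orthogonal to all its $x$-derivatives satisfies $\ell_iBx_i=0$ for $i\in I$, so $B=0$. The symmetric matrices with kernel of dimension at least $k$ form finitely many manifolds of codimension at least $k(k+1)/2>|I|-1$. Their preimage therefore projects to a null set of inputs. So for almost all inputs, $\dim\ker A_\ell\ge k$ forces $\ell$ to have at most $q$ non-zero entries.

\emph{Parameters of rank $k$.} Suppose that $\rank W=k$ and $A_\ell W=0$ with $\ell\ne0$. The $x_i$ with $\ell_i\ne0$ are then independent, so $W^Tx_i=0$ for these $i$. Thus a coordinate of $\phi(W)$ vanishes, and $\phi(W)$ is not in the interior of $K$. This also shows that $d\phi_W$ is surjective for generic $W$. Hence $m=n$, $H=0$, and regular parameters are mapped to the interior of $K$.

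\emph{Parameters of lower rank.} Suppose that $\rank W<k$, that $A_\ell W=0$ with $\ell\neq0$, and that $\phi(W)$ is in the interior of $K$. Since $\ell\cdot\phi(W)=0$, the form $\ell$ takes both signs on $K$, so $A_\ell$ is indefinite. Choose a unit vector $z\in\ker W$. For every $v\in\bR^q$, the direction $u=vz^T$ lies in $\ker d\phi_W$, and $\ell\cdot D^2\phi_W(u,u)=2v^TA_\ell v$. Together with the previous paragraph, this shows that every parameter of corank one over the interior of $K$ is two-sided.

\emph{The trajectory.} By \eqref{proj}, $p(t)=y+\exp(-t)(p(0)-y)$ for $t<T$. By convexity, the right side lies in the interior of $K$ for every finite $t$. The velocity $\dot W$ lies in the image of $d\phi_W^T$, so its columns lie in the span of the inputs. The component of $W$ orthogonal to this span is thus constant, and the component in it is bounded because $\phi(W)$ is. If $T<\infty$, there is therefore an end point over the interior of $K$. For almost every initial parameter, it has corank one by Theorem \ref{real}(b). It is then two-sided, which contradicts Theorem \ref{real}(c). Hence $T=\infty$, and the formula for $p(t)$ gives the stated decay. \qed

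\end{document}
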